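# The cost of one negative eigenvalue in the minimization of a quadratic with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yuan proved that, at a global minimizer of a quadratic under two quadratic constraints with independent gradients, the Hessian of the Lagrangian has at most one negative eigenvalue. This is one fewer than the local theory allows. We determine the computational cost of this gain when the number $m$ of constraints is part of the input. Consider a rational Kuhn–Tucker point with linearly independent active gradients. If the Hessian has more than $m$ negative eigenvalues, a better feasible point can be found in polynomial time. If it has $m-1$, deciding whether one exists is NP-hard. If it has exactly $m$, one always exists, and finding one is PPA-complete. This last problem becomes PPAD-complete when $m$ is odd or some constraint is convex. All the lower bounds hold for polynomially bounded integer coefficients, and PPAD-hardness holds for axis-parallel ellipsoids.

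**Key words.** quadratic constraint, global minimizer, Hessian of the Lagrangian, negative eigenvalue, total search problem

**AMS subject classifications.** 90C20, 90C26, 90C60, 68Q17

## 1. Introduction.

Trust region methods for constrained optimization lead to problems of the form

$$\min\{q(x): c_j(x)\le 0,\ j=1,\dots,m,\ x\in\mathbb R^n\},\tag{1.1}$$

where $q,c_1,\dots,c_m$ are quadratic functions with Hessians $Q,C_1,\dots,C_m$. At a Kuhn–Tucker point $x^*$ with multipliers $\lambda_j\ge0$, the Hessian of the Lagrangian is

$$H=Q+\lambda_1C_1+\dots+\lambda_mC_m .\tag{1.2}$$

We write $\operatorname{ind}H$ for its number of negative eigenvalues. If $x^*$ is a local minimizer with independent active gradients, the second order necessary condition gives $\operatorname{ind}H\le m$.

Global optimality gains one eigenvalue. For $m=1$ see Moré [22]. For $m=2$ the bound $\operatorname{ind}H\le1$ was proved by Yuan [27] for convex constraints and by Peng and Yuan [26, Theorems 4.2 and 4.3] for general ones. Chen and Yuan [10] gave a homogeneous version, and Bomze and Overton [7] refined the conditions for two ellipsoids. For general $m$ the corresponding bound is $m-1$. It is close to Agrachev's index theory (see [1]) and to the theorem of Kaplan and Yorke [18] that every finite-dimensional real algebra has a nonzero idempotent or a nonzero element of square zero. We obtain this bound along the way and do not claim it as a contribution.

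When a classical necessary condition fails, the failure shows how to improve the point. The proof of Peng and Yuan is different. It follows two conics to infinity, returns from the opposite direction, and reaches a contradiction. We ask whether such an argument can be replaced by an efficient construction. Our answer is the following classification.

| $\operatorname{ind}H$ | Better feasible point | Complexity |
|---|---|---|
| $\ge m+1$ | exists | found in polynomial time |
| $m$, with $m$ odd or some $c_j$ convex | exists | finding one is PPAD-complete |
| $m$, in general | exists | finding one is PPA-complete |
| $m-1$ | may or may not exist | existence is NP-hard to decide |

Thus the eigenvalue gained by the global theory gives an easily checked proof that $x^*$ is not optimal, but using that proof is at least as hard as computing a Brouwer fixed point. The passage from convex to general constraints, which is the step from [27] to [26], raises the complexity from PPAD to PPA. It does so only for even $m$.

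The lower bounds need $m$ to grow; for polynomial methods with fixed $m$ see Bienstock [6]. NP-hardness of optimality testing is classical [24], and the main results here are the two middle rows. Earlier completeness and hardness results for quadratic problems concern finding stationary points: Kuhn–Tucker points [12, 14], second order points [20], and min-max stationary points [5]. Aldi, Gharibian, and Rudolph [3] study search problems based on Bézout's theorem over the complex numbers. The link between PPA and nonorientable spaces is due to Grigni [17] and was developed in [13, 15]. Goldberg and Hollender [16] use orientation to place the hairy ball problem in PPAD.

Throughout the paper an *instance* consists of rational data for (1.1) and a rational Kuhn–Tucker point $x^*$ at which the active gradients are linearly independent. A *better point* is a rational feasible $x$ with $q(x)<q(x^*)$. We normalize $x^*=0$ and $q(0)=0$, so that

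$$q(x)=-\sum_j\lambda_jc_j(x)+\tfrac12x^THx .\tag{1.3}$$

A rational number is *short* if its length is polynomial in the input length. We denote by IMPROVE the problem of finding a better point for an instance with $\operatorname{ind}H=m$. The hypotheses of this problem can be checked in polynomial time.

Section 2 collects the known results that we need. Section 3 proves the upper bounds and treats the case $\operatorname{ind}H=m-1$. Section 4 proves the lower bounds for IMPROVE, and section 5 contains some remarks.

## 2. Some known results.

The classes PPA and PPAD were introduced by Papadimitriou [25]. A problem is in PPA if it reduces in polynomial time to the following task: in a graph of maximum degree two, whose adjacencies are computed by a circuit, find a vertex of degree one other than a given one. For PPAD the graph is directed, with indegrees and outdegrees at most one, and the given vertex is a source. We have PPAD $\subseteq$ PPA, and the classes are separated by an oracle [4].

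We identify $\mathbb R^2$ with $\mathbb C$. The symbol clip denotes the projection onto $[-1,1]$, applied to each coordinate.

THEOREM 2.1 (see Aisenberg, Bonet, and Buss [2]). *The following problem is PPA-complete. A Boolean circuit labels the points of a uniform grid on $[-1,1]^2$ with $\pm1,\pm\mathrm i$, and opposite boundary points have opposite labels. Find a grid cell with two oppositely labeled corners.*

Let $f:[-1,1]^2\to\mathbb C$ be the bilinear interpolation of these labels. Then $|f|\le1$, the function $f$ is odd on the boundary, and it has a short Lipschitz constant. On a cell that is not a solution we have $|f|\ge1/\sqrt2$. Multiplying the labels by a power of $\mathrm i$, we may assume $f(1,1)=1$.

THEOREM 2.2 (see Chen and Deng [8]). *The following problem is PPAD-complete. We are given a rational $\delta_0\in(0,1]$ and a map $\varphi:[-1,1]^2\to[-1,1]^2$ that interpolates bilinearly grid values computed by a Boolean circuit. Find $\xi$ with $|\xi-\varphi(\xi)|\le\delta_0$.*

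This is the usual continuous form of the discrete problem in [8], obtained by interpolating its three displacement directions.

THEOREM 2.3 (see Motzkin and Straus [23]). *If a graph has adjacency matrix $A$ and stability number $\alpha$, then $x^T(I+A)x\ge(\sum_jx_j)^2/\alpha$ for all $x\ge0$.*

## 3. Negative eigenvalues and better points.

We begin with the constructive form of the second order condition.

LEMMA 3.1. *Given a rational $d$ orthogonal to the active gradients with $d^THd<0$, a better point can be found in polynomial time. In particular, this can be done whenever $\operatorname{ind}H\ge m+1$.*

*Proof.* Put $\epsilon=|d^THd|/(2+2\sum_j\lambda_j)$. Solve $\nabla c_j(0)^Tz+\frac12d^TC_jd=-\epsilon$ for the active $j$, and let $x(t)=td+t^2z$. Then $c_j(x(t))=-\epsilon t^2+O(t^3)$ for active $j$. By (1.3),

$$q(x(t))=\Big(\epsilon\sum_j\lambda_j+\tfrac12d^THd\Big)t^2+O(t^3).$$

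Hence all of $q(x(t))$ and $c_j(x(t))$ are polynomials with short coefficients whose lowest nonzero coefficient is negative. A short $t>0$ making them all negative is read off from the coefficients.

If $\operatorname{ind}H\ge m+1$, symmetric Gaussian elimination gives a rational subspace of dimension $m+1$ on which $H$ is negative definite. This subspace contains a suitable $d$. □

At the threshold we use simplicial path following in the manner of Kuhn [21], with opposite points of the boundary identified.

THEOREM 3.2. *Every instance with $\operatorname{ind}H=m$ has a better point with short coordinates, and IMPROVE is in PPA. Its restrictions to odd $m$, and to instances with at least one convex constraint, are in PPAD.*

*Proof.* In this proof $\|\cdot\|$ is the maximum norm. Compute a rational subspace $V$ of dimension $m$ on which $H$ is negative definite. If a nonzero vector of $V$ is orthogonal to the active gradients, Lemma 3.1 applies. Otherwise all constraints are active, and the functions $\nabla c_j(0)^Tx$ are coordinates on $V$. In these coordinates

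$$c(x)=x+C(x),\qquad x\in\mathbb R^m,$$

where $C$ is a vector of quadratic forms.

Choose a short $\gamma>0$ with $\frac12x^THx\le-\gamma\|x\|^2$ on $V$, and put

$$\epsilon=\frac{\gamma}{1+2\sum_j\lambda_j},\qquad P(x)=C(x)+\epsilon\|x\|^2(1,\dots,1)^T .$$

It suffices to find a rational $x\ne0$ with

$$\|x+P(x)\|\le\epsilon\|x\|^2.\tag{3.1}$$

Indeed, (3.1) gives $-2\epsilon\|x\|^2\le c_j(x)\le0$, and then $q(x)<0$ by (1.3).

On the cube $[-1,1]^m$ define

$$G(x)=(1-b)x+bP(x),\qquad b=\max\{0,\,2\|x\|-1\}.$$

This map is the identity for $\|x\|\le\frac12$ and is even on the boundary. Let $M$ be a short bound for $\|P\|$ on the cube, and put $b_0=1/(4+4M)$ and $\theta=\min\{\frac14,\epsilon b_0/8\}$.

Suppose that $\|x\|\ge\frac12$ and $\|G(x)\|\le\theta$. Then $\frac12\le\frac14+b(1+M)$, so $b\ge b_0$. With $a=(1-b)/b+\theta>0$ we get

$$\|ax+P(x)\|\le\theta/b_0+\theta\le\epsilon\|x\|^2.$$

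Since $P$ is homogeneous of degree two, $x/a$ satisfies (3.1).

To find such an $x$, let $L$ be a short Lipschitz constant of $G$. Take a grid whose mesh $\Delta\le\min\{\frac18,\theta/L\}$ is the reciprocal of a short integer. Triangulate the cube by the simplices with vertices $y^0,\dots,y^m$, where $y^k=y^{k-1}+\Delta e_{\pi(k)}$ and $\pi$ is a permutation. This triangulation is symmetric about the origin. Give a vertex $y$ the label $0$ if $G(y)\le0$, and otherwise the least $j$ with $G_j(y)>0$. Call a simplex *complete* if it has all $m+1$ labels.

In a complete simplex the vertex $y$ with label $0$ satisfies $\|G(y)\|\le L\Delta\le\theta$. If $\|y\|\ge\frac12$, we obtain a better point. Otherwise $\|y\|\le\frac14$, so $G$ is the identity on the whole simplex. Completeness then forces $y^0=0$ and $\pi=(m,m-1,\dots,1)$. This one simplex is complete, and it is our given vertex. Every other complete simplex yields a better point with short coordinates.

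Call a facet with the labels $0,\dots,m-1$ a *door*. A complete simplex has one door, and every other simplex has none or two. Join two simplices if they share a door. If a simplex $\Sigma$ has a door $\tau$ on the boundary, then $-\tau$ is a door of $-\Sigma$, and we join $\Sigma$ to $-\Sigma$. Discard cycles of length two. The vertices of degree one in this graph are exactly the complete simplices. This proves existence and membership in PPA.

Now let a door of $\Sigma$ have vertices $v_0,\dots,v_{m-1}$, ordered by label, and let $v$ be the remaining vertex of $\Sigma$. Assign to this pair the sign of

$$\det(v_1-v_0,\dots,v_{m-1}-v_0,\ v-v_0).$$

The two doors of one simplex have opposite signs, and so do the two sides of an interior door. Passing from $(\Sigma,\tau)$ to $(-\Sigma,-\tau)$ multiplies the sign by $(-1)^m$. For odd $m$ the signs therefore orient all paths consistently, and we choose the orientation that makes the given vertex a source.

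If some $c_j$ is convex, then $G_j\ge\epsilon$ on the boundary. The label $0$ does not occur there, so there are no boundary doors, and the same orientation works for every $m$. □

With one negative eigenvalue fewer, even existence is hard to decide.

THEOREM 3.3. *It is NP-hard to decide whether an instance with $\operatorname{ind}H=m-1$ has a better point. This holds even if $n=m$, the point $x^*$ is a strict local minimizer, and the coefficients are integers bounded by a polynomial in $m$.*

*Proof.* Take a graph on $m-1$ vertices and an integer $k$ with $2\le k\le m-1$. With $A$ and $\alpha$ as in Theorem 2.3, let $B=k(I+A)-\mathbf 1\mathbf 1^T$ and $K=km$. In the variables $(x,y)\in\mathbb R^{m-1}\times\mathbb R$ consider

$$\min\Big\{K\Big((k+1)\sum_jx_j-x^Tx\Big)+2y:\ \ x\ge0,\ \ x^TBx+y^2-2y\le0\Big\}.$$

At the origin all $m$ constraints are active, with independent gradients and positive multipliers. So the origin is a strict local minimizer. Moreover $H=2\operatorname{diag}(B-KI,\,1)$ has exactly $m-1$ negative eigenvalues.

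If $\alpha\ge k$, the indicator vector of a stable set of size $k$, with $y=0$, spans a feasible ray on which the objective tends to $-\infty$. If $\alpha<k$, Theorem 2.3 gives $x^TBx\ge(\sum_jx_j)^2/k$ for $x\ge0$. Feasibility then implies $y\ge0$ and $\sum_jx_j\le\sqrt k$. Hence the objective is at least $K\sum_jx_j+2y\ge0$. □

## 4. Hardness at the threshold.

We shall construct $m$ quadratic equations in $m$ unknowns with a regular zero at the origin, such that every other approximate zero solves a hard problem. No spurious zero may occur anywhere, even far from the origin. Also, polynomially bounded coefficients give only polynomial accuracy, whereas the problems of section 2 have exponentially fine grids. We deal with the accuracy first.

A *program* has an input $p\in\mathbb R^6$ and $r$ gates with values $w_1,\dots,w_r\in\mathbb C$. Gate $j$ has a real right-hand side $R_j$, which is one of

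$$\text{a coordinate of }p,\qquad \sum_{a<j}\alpha_{ja}\operatorname{Re}w_a,\qquad |w_a|^2\ \ (a<j).\tag{4.1}$$

Two gates $j',j''$ are marked, and the *output* is $o=\operatorname{Re}w_{j'}+\mathrm i\operatorname{Re}w_{j''}$. An *$e$-run* is a choice of values with $|w_j-R_j|\le e$ for all $j$. We fix

$$\rho=10^{-3},\qquad\kappa=10^{-5},\qquad\delta=10^{-6}.$$

The next lemma evaluates a rapidly varying function with noisy gates, at the price of a small error in the argument. One input coordinate acts as a switch that turns the program off. The averaging over copies is taken from [9, 11], and the recovery of an angle from its doublings is the device of Kitaev's phase estimation [19].

LEMMA 4.1. *Let $h:[-5,5]^6\to\mathbb C$ be specified by an input of length $n_0$. Assume that $|h|\le1$, that $h$ has a short Lipschitz constant $L$ in the maximum norm, and that $h$ can be evaluated at dyadic points to within $10^{-4}$ in polynomial time. Then we can construct in polynomial time a program with $r\ge n_0$ gates and an integer $\Lambda$, polynomially bounded in $n_0$, with the following properties. The $\alpha_{ja}$ have a common denominator, and this denominator and their numerators are at most $\Lambda$ in modulus. For every $e$-run with $e\le1/\Lambda$, $p\in[-3,3]^6$, and $\sigma:=-p_5/2\in[-0.01,1.01]$:*

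(i) *$|w_j|\le\Lambda(\|p\|_\infty+e)$ for all $j$, and $|o|\le2|\sigma|+\Lambda e$.*

(ii) *If $|\sigma-1|\le10^{-3}$, there is a rational $\tilde p$ with $\|\tilde p-p\|_\infty\le\kappa$ and $|o-h(\tilde p)|\le0.02$. For a rational run it can be computed in polynomial time.*

*Proof.* Put $\beta=\kappa/40$. Choose $N$, polynomially bounded in $n_0$, with $2^{-N}\le\kappa/4$ and $3L2^{-N}\le10^{-3}$. Let $S=12000(N+1)$ and $e_0=\min\{\beta,10^{-4}/S\}$.

We first construct real polynomials $P_k(p,u_1,\dots,u_{k-1})$ of bounded degree, and study real numbers $u_k$ with

$$|u_k-\sigma P_k|\le e'\le e_0 .\tag{4.2}$$

To *approximate* a fixed continuous function on a box means to use a fixed rational polynomial within $\beta$ of it, given by the Weierstrass theorem. We also use $\Phi(u)=(3u-u^3)/2$, which maps $[-2,2]$ into $[-1,1]$. There are four layers.

1. For each coordinate $p_l$ we create complex numbers $z_0,\dots,z_N$, each being a pair of variables $u_k$. The polynomials for $z_0$ approximate $\exp(2\pi\mathrm ip_l/10)$ on $[-3,3]$. Those for $z_{j+1}$ approximate $z_j^2/\max\{|z_j|^2,\frac14\}$ on $[-2,2]^2$.
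2. For each $\nu=1,\dots,S$, and each of the $12(N+1)$ variables $a$ of layer 1, we create a chain of $O(\log S)$ variables. The first polynomial is $\Phi(a-\tau_\nu)$, where $\tau_\nu=\nu/(100S)$. Each later one is $\Phi$ of the preceding variable.
3. For each $\nu$ we feed the ends of these chains into a copy of a circuit of NAND gates, specified below. Truth values are represented by signs. Each gate approximates a continuous function $[-2,2]^2\to[-1,1]$ that equals the correct value $\pm1$ when both arguments have modulus at least $\frac12$. The circuit has two groups of 2000 output gates.
4. The last two polynomials are the means of these two groups over all $S$ copies.

By induction, $|P_k|\le1+\beta$ and $|u_k|\le1.02$ in the first three layers. In particular, all arguments stay in the stated boxes. Therefore, in every layer,

$$|u_k|\le1.02|\sigma|+e'.\tag{4.3}$$

Now assume $|\sigma-1|\le10^{-3}$, and fix a coordinate $p_l$. Each $z_j$ lies within $3\beta$ of $\sigma$ times the intended unit complex number. Hence $0.99\le|z_j|\le1.01$, and the angles $\theta_j=\arg z_j/2\pi\in\mathbb R/\mathbb Z$ satisfy

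$$\operatorname{dist}(\theta_0,p_l/10)\le\beta,\qquad\operatorname{dist}(\theta_{j+1},2\theta_j)\le\beta .$$

Start from $\theta_N$ and halve repeatedly, choosing at stage $j$ the half nearest to $\theta_j$. This gives an angle $\theta$ with $\operatorname{dist}(2^j\theta,\theta_j)\le\beta$ for all $j\le N$.

For any $\tau\in[0,0.01]$, the signs of $\operatorname{Re}z_j-\tau$ and $\operatorname{Im}z_j-\tau$ indicate a quadrant. Its midpoint $\mu_j$ is within $\frac18+0.002+\beta<\frac17$ of $2^j\theta$. Start from $\mu_N$ and halve repeatedly, choosing at stage $j$ the half nearest to $\mu_j$. The correct half is always chosen, because $\frac17+\frac1{14}<\frac14$. The result $\hat\theta\in[-\frac12,\frac12)$ is within $2^{-N}/7$ of $\theta$. We *decode* $p_l$ as $10\hat\theta$.

The decoded vector is within $20\beta+2\cdot2^{-N}\le\kappa$ of $p$. The vectors decoded with two different thresholds differ by at most $3\cdot2^{-N}$. Let $\tilde p$ be the vector decoded with $\tau=0$.

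The Boolean circuit of layer 3 performs this decoding and evaluates $h$ at the result. It outputs two groups of signs whose means are within $10^{-3}$ of the real and imaginary parts of that value. Such a circuit has polynomial size.

Call the copy $\nu$ *bad* if $|a-\tau_\nu|<1/(200S)$ for some variable $a$ of layer 1. Each $a$ makes at most one copy bad, so the fraction of bad copies is at most $10^{-3}$. In a good copy, a step of a chain takes a number of modulus in $[1/(200S),0.7]$ to one of the same sign and at least $1.2$ times the modulus. It also preserves the intervals $\pm[0.7,1.1]$. Thus each chain ends with the correct sign and with modulus at least $0.7$. By induction, all NAND gates of a good copy are within $0.002$ of their correct values.

The error in each of the last two variables, compared with the corresponding part of $h(\tilde p)$, is therefore at most the sum of the following:

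- $0.0021$ from the bad copies;
- $0.002$ from the NAND gates;
- $0.001$ from rounding;
- $0.001$ from the choice of threshold;
- $0.0012$ from (4.2).

This gives the estimate in (ii).

It remains to use only the gates (4.1). First copy $p$ into six gates. Each $\sigma P_k$ has bounded degree and no constant term. Its coefficients are bounded, and all of them have a polynomially bounded common denominator. Compute each monomial by a bounded number of gates, using $2ab=(a+b)^2-a^2-b^2$. Then compute $\sigma P_k$ by one linear gate, and let $u_k$ be the real part of its value. Mark the two gates that give layer 4.

In an $e$-run all imaginary parts are at most $e$ in modulus. The block computing $u_k$ has bounded depth, and by induction its inputs are bounded. Hence (4.2) holds with $e'=\Lambda_0e$, provided $\Lambda_0e\le e_0$, where $\Lambda_0$ is polynomially bounded and independent of $k$. Every auxiliary value has modulus at most $\Lambda_0(\|p\|_\infty+\max_k|u_k|+e)$, after enlarging $\Lambda_0$ if necessary. With (4.3), this proves (i) and (ii) for a suitable $\Lambda$. Finally, add gates with $R_j=0$ until $r\ge n_0$. □

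We apply the lemma in two cases, called B and T, which start from Theorems 2.2 and 2.1, respectively.

*Case B.* For $\xi\in\mathbb C$ put

$$u(\xi)=\xi-\varphi(\operatorname{clip}\xi),\qquad g(\xi)=\frac{u(\xi)}{\max\{\delta_0,\min\{1,|u(\xi)|\}\}} .$$

If $|g(\xi)|<1$, then $|u(\xi)|<\delta_0$, so $\operatorname{clip}\xi$ solves the problem of Theorem 2.2. Also $|\xi-g(\xi)|\le2+\sqrt2$. Define

$$h(p)=\tfrac14\big(\xi-g(\xi)\big),\qquad\xi=(p_3+\mathrm ip_6)/\rho .\tag{4.4}$$

*Case T.* For $|\ell|=1$ and real $\xi$, put $g(\ell,\xi)=\xi$ if $|\xi|\ge1$. If $|\xi|\le1$ and $\operatorname{Re}\ell\ge0$, put

$$g(\ell,\xi)=f\big(\operatorname{clip}(2\xi+\operatorname{Im}\ell),\ \operatorname{clip}(2\xi-\operatorname{Im}\ell)\big).$$

Extend $g$ by $g(-\ell,-\xi)=-g(\ell,\xi)$. The definitions agree at $\xi=\pm1$ because $f(1,1)=1$. They agree at $\ell=\pm\mathrm i$ because there the argument of $f$ lies on the boundary. This transfers Tucker's problem to a Möbius band, as is also done in [15]. If $|g(\ell,\xi)|<\frac12$, then approximating the argument of $f$ to polynomially many digits gives a solution cell.

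Put $\omega=1+p_1+\mathrm ip_2$. Let $h(p)=0$ if $\omega=0$, and otherwise

$$h(p)=\tfrac14\min\{1,2|\omega|\}\,\bar\ell\,\big(\xi-g(\ell,\xi)\big),\qquad \ell^2=\frac{\omega}{|\omega|},\qquad\xi=\frac{\operatorname{Re}((p_3+\mathrm ip_4)\bar\ell)}{\rho}.\tag{4.5}$$

This value does not depend on the choice of the square root $\ell$. The factor $\min\{1,2|\omega|\}$ makes $h$ Lipschitz near $\omega=0$.

In both cases $h$ satisfies the assumptions of Lemma 4.1. Take the resulting program, and put

$$\Lambda_1=2r\Lambda,\qquad\eta=\frac{\delta}{7\Lambda_1},\qquad\varepsilon=\frac{\delta\eta^2}{20\Lambda_1}.$$

We now write down the equations. Let $s\in\mathbb R$ and $\ell,U,Y_1,\dots,Y_r\in\mathbb C$. In Case B we fix $\ell=1$, and the unknown $x$ consists of the real coordinates of $(s,U-1,Y)$. Thus $m=2r+3$. In Case T we fix only $\operatorname{Re}\ell=1$, and $x$ consists of the real coordinates of $(\operatorname{Im}\ell,s,U-\ell,Y)$. Thus $m=2r+4$.

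Obtain $\hat R_j$ and $\hat o$ from $R_j$ and $o$ by the following substitutions. Replace $p_1,\dots,p_6$ by the real and imaginary parts, in order, of

$$\ell^2-|\ell|^2,\qquad s\ell,\qquad\bar\ell U-|\ell|^2 .$$

Replace $\operatorname{Re}w_a$ by $\operatorname{Re}(\bar\ell Y_a)$, and $|w_a|^2$ by $|Y_a|^2$. Let $F=(F_1,\dots,F_m)$ consist of

$$F_1=s^2+|U|^2-|\ell|^2+\eta^2\sum_j|Y_j|^2,\tag{4.6}$$

the real and imaginary parts of

$$\bar\ell Y_j-\hat R_j\quad(j=1,\dots,r),\tag{4.7}$$

the real and imaginary parts of

$$\begin{cases}s+\mathrm i\operatorname{Im}U-4\rho\,\hat o&\text{in Case B},\\[2pt] s\bar\ell+\frac{\mathrm i}2(\operatorname{Im}\ell)(\bar\ell+\bar U)-4\rho\,\hat o&\text{in Case T},\end{cases}\tag{4.8}$$

and, in Case T only, the function $\operatorname{Im}(\bar\ell U)$. Then $F:\mathbb R^m\to\mathbb R^m$ is quadratic and $F(0)=0$. In Case T every component is a quadratic form in $(\ell,s,U,Y)$.

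If the gate variables are ignored, (4.6) describes a sphere in Case B. In Case T, together with the last equation, it describes a Klein bottle in projective space. The known zero lies at $U=\ell$, where the program is switched off. The hard problem is placed near $U=-\ell$. From now on $\|\cdot\|$ is the Euclidean norm.

LEMMA 4.2. *Suppose that $x\neq0$ and*

$$\|F(x)\|\le\varepsilon(\|x\|+\|x\|^2).\tag{4.9}$$

*Then $\operatorname{Re}(\bar\ell U)<0$. If $x$ is rational, a solution of the source problem can be computed from $x$ in polynomial time.*

*Proof.* Put $e=\|F(x)\|/|\ell|^2$ and $D=\|x\|/|\ell|$. Since $|\ell|\ge1$, we have $e\le\varepsilon(D+D^2)$. Divide $(\ell,s,U,Y)$ by $|\ell|$ and keep the same letters. Now $|\ell|=1$, and all expressions defining $F$ have modulus at most $e$. Write

$$y=\operatorname{Im}\ell,\qquad\zeta=\bar\ell U=t+\mathrm ib,\qquad w_j=\bar\ell Y_j,$$

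$$d^2=y^2+s^2+|\zeta-1|^2,\qquad W^2=\sum_j|w_j|^2 .$$

Then $D^2=d^2+W^2$. By (4.7), the $w_j$ form an $e$-run on the input $p$ given by $(\ell^2-1,\ s\ell,\ \zeta-1)$. Here $\|p\|_\infty\le2d$ and $\sigma=(1-t)/2$. If $x$ is rational, so are $p$ and the $w_j$.

*Step 1: the errors are small relative to $d$.* By (4.6),

$$s^2+|\zeta|^2+\eta^2W^2\le1+e.$$

Hence $d^2\le5(1+e)$ and $D^2\le6(1+e)/\eta^2$. It follows that

$$e\le\varepsilon(1+2D^2)\le13\varepsilon(1+e)/\eta^2\le(1+e)/2.$$

So $e\le1$ and $D\le4/\eta$. Consequently

$$e\le\frac{5\varepsilon D}{\eta}=\frac{\delta\eta D}{4\Lambda_1}\le\frac{\delta}{\Lambda_1}.\tag{4.10}$$

In particular $s^2+|\zeta|^2\le1.01$ and $d\le3$, and the run satisfies the hypotheses of Lemma 4.1.

Part (i) of that lemma gives $W\le\Lambda_1(d+e)$. By (4.10), $D\le d+W\le2\Lambda_1d+D/2$. Thus $D\le4\Lambda_1d$, and in particular $d>0$. Using (4.10) again, we obtain

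$$\Lambda_1e\le\delta d,\qquad\eta^2W^2\le16\eta^2\Lambda_1^2d^2\le\delta d .$$

Let $g_0=s+\mathrm ib$ in Case B, and $g_0=s+\frac{\mathrm i}2y(1+\bar\zeta)$ in Case T. Then (4.6), (4.8), and Lemma 4.1(i) give

$$|s^2+b^2+t^2-1|\le2\delta d,\qquad|g_0-4\rho\,\ell o|\le\delta d,\qquad|o|\le|1-t|+\delta d .\tag{4.11}$$

In Case T we also have $|b|\le\delta d$.

*Step 2: $t$ is close to $-1$.* Put $\gamma=4\rho|1-t|+3\delta d$, so that $\gamma<9\rho$. By (4.11), $|g_0|\le\gamma-\delta d$. In Case T,

$$g_0=s+\tfrac12yb+\tfrac{\mathrm i}2y(1+t).$$

Hence in both cases $|s|\le\gamma$, $|b|\le\gamma$, and $|y(1+t)|\le2\gamma$. Therefore

$$|1-t^2|\le2\gamma^2+2\delta d<1.7\cdot10^{-4}.\tag{4.12}$$

Suppose $t\ge0$. Then

$$|1-t|\le18\rho\gamma+2\delta d=72\rho^2|1-t|+(54\rho+2)\delta d .$$

This gives $|1-t|\le3\delta d$, then $\gamma\le4\delta d$ and $|y|\le8\delta d$. So $d^2\le105\delta^2d^2$, contradicting $d>0$. Thus $t<0$, and (4.12) gives $|1+t|<1.7\cdot10^{-4}$.

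*Step 3: decoding.* Lemma 4.1(ii) now provides $\tilde p$.

In Case B, let $\tilde\xi$ correspond to $\tilde p$ in (4.4). Then $|\tilde\xi-g_0/\rho|\le2\kappa/\rho$, and by (4.11)

$$|g(\tilde\xi)|=|\tilde\xi-4h(\tilde p)|\le\frac{2\kappa}\rho+\frac{3\delta}\rho+0.08<\frac12 .$$

In Case T, let $(\tilde\ell,\tilde\xi)$ correspond to $\tilde p$ in (4.5), with $\tilde\ell$ the square root nearest to $\ell$. The factor $\min\{1,2|\omega|\}$ equals one at $\tilde p$. Moreover

$$|\tilde\ell-\ell|\le4\kappa,\qquad|\tilde\xi-s/\rho|\le3\kappa/\rho,\qquad|g_0-s|\le\tfrac12|1+\zeta|\le\rho/10 .$$

Hence

$$|g(\tilde\ell,\tilde\xi)|=|\tilde\xi-4\tilde\ell h(\tilde p)|\le\frac{3\kappa}\rho+0.1+\frac{3\delta}\rho+0.08+16\kappa<\frac12 .$$

In either case we obtain a solution of the source problem. □

We can now state the main lower bound.

THEOREM 4.3. *Consider instances with $n=m$, all constraints active, all multipliers equal to one, $H=-2I$, and integer coefficients bounded by a fixed polynomial in $m$.*

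(a) *IMPROVE is PPAD-hard on such instances in which $m$ is odd and every $C_j$ is diagonal and positive definite.*

(b) *IMPROVE is PPA-hard on such instances in which $m$ is even and every $C_j$ is nonsingular with exactly one negative eigenvalue.*

*Both statements remain true if any rational $x\neq0$ with $q(x)\le0$ and $c_j(x)\le\|x\|^2$ for all $j$ is accepted as an answer.*

*Proof.* Use Case B for (a) and Case T for (b). We first show that $F'(0)$ is nonsingular. Otherwise, small multiples of a null vector would satisfy (4.9). But $\operatorname{Re}(\bar\ell U)$ is close to $1$ near the origin, contrary to Lemma 4.2.

In Case B the Hessians of all components of $F$ are diagonal, and that of $F_1$ is positive definite. In Case T the Hessian of $F_1$ is nonsingular with exactly one negative eigenvalue. In both cases its eigenvalues have modulus at least a fixed multiple of $\eta^2$.

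The coefficients of $F$ are polynomially bounded and have a polynomially bounded common denominator. We can therefore choose a polynomially bounded integer $1/\mu\ge1$ such that all the functions $F_1+\mu F_j$, $j\ge2$, have Hessians with the same inertia as that of $F_1$. Next choose a polynomially bounded integer $T\ge2m^2/(\mu\varepsilon)$ such that

$$c_1=TF_1,\qquad c_j=T(F_1+\mu F_j)\quad(j\ge2)$$

have integer coefficients. Since $m\ge n_0$, these coefficients are bounded by a polynomial in $m$. Put

$$q(x)=-\sum_{j=1}^mc_j(x)-\|x\|^2 .$$

At the origin the constraints are active and have independent gradients. The multipliers are all one, and $H=-2I$.

Let $x\ne0$ satisfy $q(x)\le0$ and $c_j(x)\le\|x\|^2$ for all $j$. Every better point has these properties. Since $\sum_jc_j(x)\ge-\|x\|^2$, we have $|c_j(x)|\le m\|x\|^2$ for all $j$. Thus

$$|F_j(x)|\le\frac{2m\|x\|^2}{T\mu},\qquad\|F(x)\|\le\varepsilon\|x\|^2.$$

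Lemma 4.2 turns $x$ into a solution of the problem of Theorem 2.2 or Theorem 2.1, respectively. □

Combining Theorems 3.2 and 4.3 gives the two middle rows of the table in section 1.

COROLLARY 4.4. *IMPROVE is PPA-complete. Its restriction to odd $m$ is PPAD-complete, and so is its restriction to instances with at least one convex constraint.*

## 5. Discussion.

The necessary condition of Peng and Yuan, in its form for $m$ constraints, marks a sharp threshold. Theorem 3.3 shows that the bound $m-1$ is attained at global minimizers and that satisfying it leaves an NP-hard question. Theorem 4.3 shows that violating it by one eigenvalue does not lead to a polynomial time improvement step, unless every problem in PPA is solvable in polynomial time.

The instances of Theorem 4.3(a) are quite simple. They ask us to decrease a separable concave quadratic over an intersection of axis-parallel ellipsoids, starting from a strict local minimizer that is known not to be global. Since the coefficients are polynomially bounded, pseudopolynomial methods do not avoid the difficulty.

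The return from infinity in the proof of [26, Theorem 4.3] corresponds to the boundary doors in Theorem 3.2. One convex constraint removes these doors, and for odd $m$ they preserve orientation. Theorem 4.3(b) shows that in the remaining case no oriented path-following argument can replace them, unless PPA = PPAD. One negative eigenvalue in each constraint is enough for this.

We have assumed independent active gradients throughout. When the Jacobian vanishes, as in [26, section 3], the multiplier is not unique and the index condition concerns a whole pencil. We have not determined the complexity of the corresponding search problem.
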